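\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pup}{\hat{\mathcal{P}}_{\I}}
\newcommand{\Plo}{\check{\mathcal{P}}_{\I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\pr}[1]{\mathsf{#1}}

\title{\LARGE \bf Satisfiability Bounds for LTL in Stable Interval-valued Markov Chains:\\ A Complexity Trichotomy and the Role of Interval Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of bounding the probability of a Linear Temporal Logic (LTL) formula in a stable Interval-valued Markov Chain (IMC) under the adversarial interpretation. An IMC is stable if the adversary can bias its transitions but cannot switch any of them off. LTL verification takes polynomial space for Markov Chains, whereas the known methods for IMCs build automata of doubly exponential size. We prove that this cost is unavoidable, even for approximation. For every fixed stable IMC with distinctly labeled states, approximating the satisfiability bounds of a given formula is in P, PSPACE-complete or 2EXPTIME-complete. The last case arises as soon as one reachable recurrent state has uncertain transition probabilities, however narrow its intervals. If the IMC is also strongly connected, it is 2EXPTIME-hard to tell an upper bound near $0$ from one near $1$. We then show that in every stable IMC with $N$ states and relative interval width $\delta$, the two bounds for a formula with $k$ temporal subformulas differ by at most $2\delta(5N)^k2^{k(k-1)/2}$. Arguments based on deterministic automata give a doubly exponential dependence on $k$. In a two-state case study, the complexity drops from 2EXPTIME to PSPACE at widths that are singly exponentially small in the size of the formula.
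\end{abstract}

\section{INTRODUCTION}

The transition probabilities of a \textit{Markov Chain} are rarely known exactly. Estimates from data and finite abstractions of continuous systems both lead to \textit{Interval-valued Markov Chains} (IMC), in which each probability is confined to an interval. In the adversarial interpretation, new values are picked from the intervals at every step, with knowledge of the past. A specification then has a least and a greatest probability of being satisfied, called its \textit{satisfiability bounds}.

Following the complexity study in \cite{csh}, Dutreix and Coogan \cite{dc} compute these bounds from the product of the IMC with a \textit{Deterministic Rabin Automaton} (DRA). Controlled models are treated in \cite{wmk}, and a polynomial-time algorithm for parity conditions in chains with polytopic uncertainty is given in \cite{asadi}. For a formula of \textit{Linear Temporal Logic} (LTL), however, the automaton can be doubly exponential. Exact Markov Chains need no such automaton: their LTL probabilities can be found in exponential time \cite{cy} and in polynomial space \cite{uba}. If the intervals are resolved once and for all, exponential space suffices \cite{blw}. It is therefore natural to ask how much adversarial uncertainty can be tolerated before the second exponential in time has to be paid.

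The existing lower bounds do not answer this question. They derive from the 2EXPTIME-hardness of qualitative LTL verification in \textit{Markov Decision Processes} (MDP) \cite{cy}, and require a player who can select a transition with certainty. This also applies to the recent completeness result for interval MDPs in \cite{bahmani}. In an IMC, such a player needs transitions that can be switched on and off, and these are the transitions that \cite{dc} singles out as the main obstacle. Models without them are called \textit{stable} in \cite{bahmani}. They arise when the graph of a system is known and only its probabilities are imprecise. Qualitative LTL questions about a stable IMC are questions about an ordinary Markov Chain, so they lie in PSPACE. To our knowledge, no lower bound beyond PSPACE was known for the quantitative problem.

We settle the complexity of approximating the bounds for each fixed stable IMC with distinctly labeled states. A single uncertain state that is reachable and recurrent makes the problem 2EXPTIME-complete (Theorem \ref{th:hard}). In all other cases it is in P or PSPACE-complete, according to a simple condition on the graph (Theorem \ref{th:tri}). Thus the doubly exponential running time of the method in \cite{dc} cannot be avoided by fixing the model, excluding on/off transitions, narrowing the intervals to a small constant and accepting a coarse answer, even all at once.

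We also determine the scale of the widths at which the adversary becomes harmless. The perturbation bounds of \cite{solan,chat}, applied to the product with a DRA, require intervals that are doubly exponentially narrow in the formula. We show that, for a fixed number of states, singly exponential relative widths suffice (Theorem \ref{th:narrow}). Our lower bound shows that this is optimal up to a polynomial in the exponent.

The difficulty in the lower bound is that a stable IMC offers neither reliable choices nor fair coins. Its output resembles a Santha--Vazirani source, from which no nearly unbiased bit can be extracted \cite{sv}. We let the adversary act as the prover of an interactive proof, sending messages by changing the odds of very rare patterns. The ingredients come from complexity theory. The protocol is a variant of the space-bounded proofs in \cite{fl,gkr} with the degree reduction of \cite{shen}. Interactive proofs with imperfect coins were studied, without space bounds, in \cite{dops}. Spot-checking the transcript of a game goes back to \cite{cfls}, and we do it with proofs of proximity \cite{bghsv,mie} and the sampling method of \cite{vv}. The perturbation bound applies the state-splitting construction of \cite{cy} to processes that are not Markovian.

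Section II fixes notation and Section III states the problem. Section IV contains the main results. Section V works out a two-state example, and Section VI concludes.

\section{PRELIMINARIES}

An \textit{IMC} is a tuple $\I=(Q,\check T,\hat T,\Pi,L)$ in which
\begin{itemize}
\item $Q$ is a finite set of states,
\item $\check T,\hat T:Q\times Q\to[0,1]$ are rational lower and upper transition bounds,
\item $L:Q\to2^\Pi$ labels states with atomic propositions.
\end{itemize}
A \textit{row} of $q$ is a distribution $\mu$ on $Q$ with $\check T(q,\cdot)\le\mu\le\hat T(q,\cdot)$. Every state is assumed to have a row, and it is \textit{uncertain} if it has more than one. Fixing one row per state gives an \textit{induced} Markov Chain. An \textit{adversary} assigns to each finite path a row of its last state, from which the next state is drawn.

The IMC is \textit{stable} if $\hat T(q,q')>0$ implies $\check T(q,q')>0$. Such pairs $(q,q')$ are the edges of its \textit{graph}, and its \textit{relative width} is the maximum of $\ln(\hat T(q,q')/\check T(q,q'))$ over the edges. A \textit{Bottom Strongly Connected Component} (BSCC) is a strongly connected set of states that no edge leaves. In a stable IMC, the probability of lying outside all BSCCs decays geometrically with time, uniformly over adversaries. Almost surely, every finite path in the BSCC that is entered is traversed infinitely often.

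LTL formulas are built from propositions with Boolean connectives, $\X$ (next) and $\U$ (until). The operators $\Diamond$ and $\square$ are the usual abbreviations, and $|\phi|$ is the size of the syntax tree. We write $\Plo(q\models\phi)$ and $\Pup(q\models\phi)$ for the infimum and supremum, over adversaries, of the probability of $\phi$ from $q$. The probability in a Markov Chain $\M$ is $\mathcal P_\M(q\models\phi)$. If $L$ is injective, states can be used as propositions.

\begin{definition}
For $0<\beta\le1/4$, a \textit{$\beta$-source} is a random sequence of bits in which each bit, given all earlier ones, equals $1$ with probability in $[\beta,1-\beta]$.
\end{definition}

A sequence of bits is read as a word over one proposition $\pr{one}$. In a $\beta$-source, every finite word almost surely occurs infinitely often.

We will need to evaluate formulas on subsequences. Let $\epsilon$ be a formula, and let a formula $a'$ be given for each proposition $a$ of a second formula $\psi$. The \textit{derived word} of a word has one letter for each position satisfying $\epsilon$, and $a$ holds in that letter if and only if $a'$ holds at that position.

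\begin{lemma}\label{le:rel}
One can construct in polynomial time a formula stating that the derived word is infinite and satisfies $\psi$.
\end{lemma}
\begin{proof}
Extend $a\mapsto a'$ through Boolean connectives and by
\begin{align*}
(\X\chi)'&=\X(\neg\epsilon\U(\epsilon\wedge\chi')),\\
(\chi_1\U\chi_2)'&=(\epsilon\to\chi_1')\U(\epsilon\wedge\chi_2').
\end{align*}
By induction, $\square\Diamond\epsilon\wedge(\neg\epsilon\U(\epsilon\wedge\psi'))$ is as required.
\end{proof}

We also use proofs of proximity with a constant number of queries and a fast verifier.

\begin{fact}[\cite{mie}, building on \cite{bghsv}]\label{fa:pcpp}
Let $\mathcal V$ be an NP set of pairs $(x,y)$ of bit strings and let $\eta>0$. There are a constant $k_0$ and a randomized algorithm with the following properties. Given $x$ and the length $|y|$, it runs in time polynomial in $|x|+\log|y|$ and outputs a \textit{test}, consisting of $k_0$ positions in a string $y\xi$ and a predicate on the bits at these positions. If $(x,y)\in\mathcal V$, some \textit{proof} $\xi$ passes every test. If $y$ differs in more than $\eta|y|$ places from every $y'$ of the same length with $(x,y')\in\mathcal V$, then every $\xi$ fails with probability at least $1/2$.
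\end{fact}

\section{PROBLEM FORMULATION}

Since $\Plo(q\models\phi)=1-\Pup(q\models\neg\phi)$, it is enough to study upper bounds. We fix the model, so that all complexity comes from the formula.

\begin{definition}
For an IMC $\I$ and a state $q_0$, the problem $\textsc{Bound}(\I,q_0)$ takes an LTL formula $\phi$ and rationals $\lambda_0<\lambda_1$ written in unary. It asks whether $\Pup(q_0\models\phi)\ge\lambda_1$ or $\Pup(q_0\models\phi)\le\lambda_0$, under the promise that one of the two holds.
\end{definition}

\begin{fact}\label{fa:upper}
The maximal probability of an LTL formula in an MDP is computable in doubly exponential time \cite{cy}. In a Markov Chain, the probability can be approximated to any given rational accuracy in polynomial space \cite{cy,uba}.
\end{fact}

Taking the extreme rows of each state as actions turns an IMC into an MDP. Hence $\textsc{Bound}(\I,q_0)$ is always in 2EXPTIME.

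\textbf{Problem statement}: Determine the complexity of $\textsc{Bound}(\I,q_0)$ for every stable IMC with injective labeling, and determine how narrow the intervals must be for an induced Markov Chain to approximate both satisfiability bounds.

\section{THE COMPLEXITY OF BOUNDING LTL PROPERTIES IN A STABLE IMC}

In Subsections A--C we fix a language $\LL\in$ 2EXPTIME and a rational $\beta\in(0,1/4]$. The input is a word $x$ and an integer $n\ge1$, and \textit{polynomial} means polynomial in $|x|+n$ unless stated otherwise. We first give an interactive proof of $x\in\LL$ in which very few challenges help a dishonest prover. Next, we check its transcript with a formula of polynomial size. We then embed the transcript in a slightly biased sequence of bits. Subsection D derives the classification, and Subsection E treats narrow intervals.

\subsection{An Interactive Protocol}

The language $\LL$ is accepted by a one-tape alternating Turing machine in exponential space \cite{cks}. We may assume that each configuration has two successors, both equal to itself if it is halting. Encode configurations as strings in $\{0,1\}^s$, one tape square at a time, storing the control state with the scanned square. Here $\log s$ is polynomial, and we pad so that $s\ge2^n$. Let $z_x$ be the initial configuration.

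Each bit of a successor depends on a bounded number of bits. The two successors are therefore given by polynomial maps $S_0,S_1$ over $\F_2$ whose degree is at most a constant $d_0$. Summing local indicators over the tape gives polynomials $\mathrm{univ}$ and $\mathrm{acc}$, also of degree at most $d_0$, that indicate the universal and the accepting halting configurations.

Put $R=(s+1)2^s$ and $D=3d_0s$. Choose a power of two $\ell=O(s)$ such that
\begin{equation}\label{eq:ell}
RD\,2^{-\beta\ell/2}\le2^{-n-1}.
\end{equation}
Let $\F$ be the field with $2^\ell$ elements, identified with $\{0,1\}^\ell$. It can be constructed in time $\ell^{O(1)}$ \cite{shoup}.

We define polynomials $f_0,\dots,f_R$ on $\F^s$. Start from $f_0=\mathrm{acc}$ and repeat the following group of $s+1$ steps $2^s$ times. For $i=1,\dots,s$, the $i$-th step of the group is
\[
f_j(z)=(1-z_i)f_{j-1}(z|_{z_i=0})+z_if_{j-1}(z|_{z_i=1}).
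\]
With $v_i=f_{j-1}(S_i(z))$, the last step is
\[
f_j(z)=\mathrm{univ}(z)v_0v_1+(1-\mathrm{univ}(z))(v_0+v_1-v_0v_1).
\]
A step of the first kind replaces every positive power of $z_i$ by $z_i$. It preserves the values on $\{0,1\}^s$ and does not raise the total degree. The last step is thus applied to a multilinear polynomial, so every $f_j$ has total degree at most $D$. After $t$ groups, the value at a configuration indicates whether it has an accepting computation tree of depth at most $t$. Consequently,
\begin{equation}\label{eq:member}
f_R(z_x)=1\iff x\in\LL.
\end{equation}
Every step has the form
\[
f_j(z)=G_j\big(z,f_{j-1}(A_j(z)),f_{j-1}(B_j(z))\big),
\]
where $G_j,A_j,B_j$ can be evaluated in time $s^{O(1)}$, given $j$.

\begin{definition}
A \textit{claim} is a triple $(j,z,v)\in\{0,\dots,R\}\times\F^s\times\F$. It is \textit{true} if $f_j(z)=v$. A \textit{message} $M$ is a claim together with a univariate polynomial $h$ over $\F$ of degree at most $D$. It is \textit{admissible} if $j=0$ and $v=\mathrm{acc}(z)$, or if $j\ge1$ and $v=G_j(z,h(0),h(1))$. For $j\ge1$, the \textit{successor} of $M$ under a \textit{challenge} $r\in\F$ is the claim
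\[
\big(j-1,\ (1-r)A_j(z)+rB_j(z),\ h(r)\big).
\]
\end{definition}

\begin{lemma}\label{le:prot}
Every true claim extends to an admissible message all of whose successors are true. An admissible message with a false claim has $j\ge1$, and its successor is true for at most $D$ challenges.
\end{lemma}
\begin{proof}
For $j=0$, admissibility is truth. For $j\ge1$, let $h^*(r)=f_{j-1}((1-r)A_j(z)+rB_j(z))$, a polynomial of degree at most $D$. If the claim is true, take $h=h^*$. If it is false and the message is admissible, then $h$ differs from $h^*$ at $0$ or at $1$. They therefore agree in at most $D$ points.
\end{proof}

\subsection{Checking the Protocol in LTL}

Messages are exponentially long, so we will compare consecutive messages only at a few random places. The next lemma, which follows the method of \cite{vv}, selects these places with biased coins.

\begin{lemma}\label{le:vv}
Given $\rho\ge1$, one can construct in time $(\rho+n)^{O(1)}$ a circuit that maps a bit string $u$ to a list of strings in $\{0,1\}^\rho$ and has the following property. If $u$ is a prefix of a $\beta$-source and $E$ contains at least half of $\{0,1\}^\rho$, then the list misses $E$ with probability at most $2^{-n-1}$.
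\end{lemma}
\begin{proof}
Choose $\sigma=O(1+\log\rho)$ with $\rho(1-\beta)^{\sigma/2}\le1/2$. The input consists of $3(n+1)$ groups, each made of $\rho$ pieces $u_1,\dots,u_\rho\in\F_2^\sigma$. For each group and each $\alpha\in\F_2^\sigma$, list the string $(\alpha\cdot u_1,\dots,\alpha\cdot u_\rho)$.

Fix a group and condition on everything before it. Let $e_j(\alpha)$ be the absolute value of the conditional mean of $(-1)^{\alpha\cdot u_j}$ given $u_1,\dots,u_{j-1}$. Each value of $u_j$ has conditional probability at most $(1-\beta)^\sigma$. By Parseval's identity, the average of $e_j(\alpha)^2$ over $\alpha$ is at most $(1-\beta)^\sigma$. By Cauchy--Schwarz, some $\alpha$ satisfies $\sum_j\mathbb E\,e_j(\alpha)\le1/2$.

The bit $\alpha\cdot u_j$ can be made fair, given the past, by changing it with probability $e_j(\alpha)/2$. The string listed for this $\alpha$ is thus within total variation distance $1/4$ of uniform, and lies in $E$ with probability at least $1/4$. All groups miss $E$ with probability at most $(3/4)^{3(n+1)}\le2^{-n-1}$.
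\end{proof}

\begin{definition}
A \textit{dialogue} of width $p$ is a sequence $b_1,c_1,b_2,c_2,\dots$ in $\{0,1\}^p$, read as a word with letters $(b_i,c_i)$ over $2p$ propositions. A \textit{strategy} specifies each $b_i$ as a function of the earlier terms. A \textit{$\beta$-dialogue} is a random dialogue in which each bit of each $c_i$, given everything before it, equals $1$ with probability in $[\beta,1-\beta]$.
\end{definition}

\begin{lemma}\label{le:dia}
One can compute in polynomial time a width $p\ge n$ and an LTL formula $\psi$ on dialogues such that, for some $Z$ with $\log\log Z$ polynomially bounded:
\begin{itemize}
\item[(a)] if $x\in\LL$, there is a strategy such that every dialogue following it for $Z$ letters satisfies $\psi$;
\item[(b)] if $x\notin\LL$, every $\beta$-dialogue satisfies $\psi$ with probability at most $2^{-n}$;
\item[(c)] $\psi$ implies that the first $n$ bits of $b_1$ are $0$.
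\end{itemize}
\end{lemma}
\begin{proof}
\textit{Encoding.} A message has $O(s\ell)$ bits. Encode it with a Reed--Solomon code of rate $1/2$ concatenated with the Hadamard code, and append the bitwise complement. This gives a balanced word $\mathrm{Enc}(M)\in\{0,1\}^K$, where $K=s^{O(1)}$ is a power of two and $K\ge\max(s,\ell)$. We call these words, together with $0^K$ and $1^K$, \textit{codewords}. Distinct codewords differ in at least $K/4$ places.

A triple $(w,r,w')$ with $r\in\F$ is \textit{valid} if it has one of the following forms, where $M$ and $M'$ are admissible:
\begin{itemize}
\item $(0^K,r,\mathrm{Enc}(M))$, where $M$ has claim $(R,z_x,1)$;
\item $(\mathrm{Enc}(M),r,\mathrm{Enc}(M'))$, where the claim of $M'$ is the successor of $M$ under $r$;
\item $(\mathrm{Enc}(M),r,1^K)$, where $M$ has $j=0$.
\end{itemize}
Represent a triple by the string $y$ of length $3K$ formed by $w$, then $K/\ell$ copies of $r$, then $w'$. The pairs $((x,1^n),y)$ representing valid triples form an NP set: one checks the length of $y$, guesses the messages, and verifies them in time $K^{O(1)}$.

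Apply Fact \ref{fa:pcpp} with $\eta$ so small that $3\eta<1/8$ and $H_2(3\eta)\le\beta/2$, where $H_2$ is the binary entropy. The resulting algorithm uses a polynomial number $\rho$ of random bits, and proofs can be given a length $J$ with $\log J$ polynomial. Call a triple \textit{nearly valid} if its string is within distance $3\eta K$ of that of a valid triple.

\textit{Layout.} Put $\Lambda=K+J+\ell$. Each $b_i$ consists of an address $a$ of $\lceil\log_2\Lambda\rceil\ge n$ bits, two bits $\pr{data}$ and $\pr{stop}$, and a field of gate values. Cut the dialogue into \textit{rounds} $0,1,\dots$ of $\Lambda$ letters each. The \textit{value} of a letter is its bit $\pr{data}$ if it is among the first $K+J$ letters of its round, and the first bit of its $c$-component otherwise. The values in round $i$ form three consecutive strings $w_i,\xi_i,r_i$ of lengths $K,J,\ell$.

We regard $\xi_{i+1}$ as a proof for the triple $\tau_i=(w_i,r_i,w_{i+1})$. A test for $\tau_i$ reads $k_0$ values. Each is specified, independently of $i$, by an address below $\Lambda$ and a bit that selects round $i$ or round $i+1$. Let $\Gamma$ be a circuit of polynomial size that forms the list of Lemma \ref{le:vv} and outputs, for each random string on the list, the corresponding test in this format. Predicates are output as truth tables. Choose $p$ large enough for $b_i$ to hold all gate values of $\Gamma$ and for $c_i$ to hold its input.

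\textit{The formula.} We use the abbreviations
\begin{align*}
\pr{Before}(\chi)&=\chi\U\pr{stop},\\
\pr{At}(\chi)&=\neg\pr{stop}\U(\pr{stop}\wedge\chi),\\
\pr{Next}(\chi)&=\X\big((a\ne0)\U(a=0\wedge\chi)\big).
\end{align*}
Let $\pr{inc}$ state that the next address is $a+1$ modulo $\Lambda$. Let $\pr{gates}$ state that the next letter carries the gate values of $\Gamma$ on the current $c$-component. It is a conjunction of one constraint per gate. Put
\begin{align*}
\psi_1={}&(a=0)\wedge\neg\pr{stop}\wedge\pr{Before}(\pr{inc})\\
&\wedge\pr{At}(a=0\wedge\pr{gates}),\\
\psi_2={}&\big(\neg\pr{data}\U(a=K)\big)\\
&\wedge\pr{Before}\big((a<K\wedge\pr{Next}(\pr{stop}))\to\pr{data}\big).
\end{align*}
Together they say that the letters before the first $\pr{stop}$ form complete, correctly addressed rounds $0,\dots,t$, that $w_0=0^K$ and $w_t=1^K$, and that $\Gamma$ is evaluated correctly on the coins of the first $\pr{stop}$ letter.

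Throughout these rounds, an output bit $g$ of $\Gamma$ is available as the formula $\pr{At}(\X g)$. So, for an address $a^*$ output by $\Gamma$, the condition $a=a^*$ has a formula of polynomial size. So does the condition $\pr{val}$ that the current value is $1$. At the start of a round,
\[
\pr{read}=(a\ne a^*)\U(a=a^*\wedge\pr{val})
\]
gives the value at address $a^*$, and $\pr{Next}(\pr{read})$ gives the corresponding value in the following round. A disjunction over the $2^{k_0}$ possible answers expresses that one test passes. Let $\pr{pass}$ be the conjunction over all tests output by $\Gamma$, and put
\[
\psi_3=\pr{Before}\big((a=0\wedge\neg\pr{Next}(\pr{stop}))\to\pr{pass}\big).
\]
Thus $\psi_3$ applies the same tests to all of $\tau_0,\dots,\tau_{t-1}$. The formula $\psi=\psi_1\wedge\psi_2\wedge\psi_3$ has polynomial size and satisfies (c).

\textit{Proof of (a).} The strategy writes $w_0=0^K$. The claim $(R,z_x,1)$ is true by \eqref{eq:member}. Starting from it, the strategy writes in rounds $1,\dots,R+1$ the encodings of the messages of Lemma \ref{le:prot}, using $r_i$ as challenges. It then writes $w_{R+2}=1^K$. Every triple is valid, and $\xi_{i+1}$ is chosen as a proof for $\tau_i$ that passes all tests. Finally, the strategy sets $\pr{stop}$ and supplies the gate values. This takes $Z=(R+3)\Lambda+2$ letters, and $\psi$ holds whatever follows.

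\textit{Proof of (b).} Suppose that $\psi$ holds. We bound the probabilities of two cases.

In the first case, some $\tau_i$ with $i<t$ is not nearly valid. Condition on the dialogue up to and including the $b$-component of the first $\pr{stop}$ letter. This fixes the least such $i$, the triple $\tau_i$ and the proof $\xi_{i+1}$, while the input of $\Gamma$ is still a prefix of a $\beta$-source. By Fact \ref{fa:pcpp} and Lemma \ref{le:vv}, all tests pass with probability at most $2^{-n-1}$.

In the second case, $\tau_0,\dots,\tau_{t-1}$ are all nearly valid. Each $w_i$ is then within distance $3\eta K<K/8$ of a unique codeword, so the nearby valid triples agree where they overlap. Since $w_0=0^K$ and $w_t=1^K$, we have $t=R+2$, and $w_1,\dots,w_{R+1}$ decode to admissible messages with $j=R,\dots,0$. The first claim is false by \eqref{eq:member}, and the last is true. Hence, for some $1\le i\le R$, the following event $E_i$ occurs: $w_i$ decodes to an admissible message with a false claim, and $r_i$ is within distance $3\eta\ell$ of a challenge that makes its successor true.

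The word $w_i$ is complete before $r_i$ begins. Given $w_i$, Lemma \ref{le:prot} leaves at most $D\,2^{H_2(3\eta)\ell}$ values of $r_i$ for which $E_i$ occurs. Each has conditional probability at most $(1-\beta)^\ell\le2^{-\beta\ell}$. By \eqref{eq:ell}, the union of the $E_i$ has probability at most $2^{-n-1}$.
\end{proof}

\subsection{Signaling through a Small Bias}

For a bit string $y$, the \textit{cell} $[y]$ is the marker $01110$ followed by $y$, with each $0$ written as $01$ and each $1$ as $10$. In a concatenation of cells, the marker occurs only at the starts of cells, and $1111$ does not occur. The next lemma is a one-proposition form of the encoding in \cite{sc}.

\begin{lemma}\label{le:cell}
Let $\pr{init}(y)$, $\pr{step}(y,y')$ and $\pr{fin}(y)$ be propositional formulas on strings of a given length. In time polynomial in their sizes and this length, one can construct an LTL formula stating that the word begins with $[y_0]\cdots[y_t]0$ for some $t\ge0$, where $\pr{init}(y_0)$, $\pr{fin}(y_t)$ and all $\pr{step}(y_i,y_{i+1})$ hold.
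\end{lemma}
\begin{proof}
Let $d$ be the length of a cell. Using only $\X$, write formulas $\pr{mark}$ and $\pr{cell}$ stating that a marker, respectively a cell, starts here. Read $y$ and $y'$ at their offsets in this cell and the next. Since markers identify the starts of consecutive cells, the conjunction of $\pr{cell}\wedge\pr{init}$ with
\[
\big(\pr{mark}\to(\pr{step}\wedge\X^d\pr{cell})\big)\U\big(\pr{mark}\wedge\pr{fin}\wedge\X^d\neg\pr{one}\big)
\]
is as required.
\end{proof}

\begin{theorem}\label{th:source}
From $x$ and $n$, one can compute in polynomial time an LTL formula $\phi$ over one proposition such that:
\begin{itemize}
\item[(a)] if $x\in\LL$, $0<\theta_0<\theta_1<1$ and $\theta_1-\theta_0\ge2^{-n}$, then $\phi$ has probability at least $1-2^{-n}$ in some random bit sequence whose conditional probabilities of a $1$ all lie in $\{\theta_0,\theta_1\}$;
\item[(b)] if $x\notin\LL$, then $\phi$ has probability at most $2^{-n}$ in every $\beta$-source;
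\item[(c)] for every $x$, $\phi$ has probability at most $2^{-n}$ in every $\beta$-source with independent, identically distributed bits.
\end{itemize}
\end{theorem}
\begin{proof}
Take $p,Z,\psi$ from Lemma \ref{le:dia}. Choose a polynomial $m\ge p$ such that
\begin{equation}\label{eq:m}
Z\,2^p\exp(-2^{m-n})\le2^{-n}.
\end{equation}
For $b\in\{0,1\}^p$, define the \textit{pattern}
\[
Y_b=1111\;[0,b]\,[1,b]\cdots[2^m-1,b]\;0,
\]
where counters are written with $m$ bits. All patterns have the same length and the same number of ones. A pattern contains $1111$ only at its start and ends in $0$. Hence no nonempty proper suffix of a pattern is a prefix of a pattern, and occurrences of patterns never overlap.

A bit sequence with infinitely many patterns defines a dialogue: the $i$-th pattern is $Y_{b_i}$, and $c_i$ consists of the $p$ bits that follow it. By Lemma \ref{le:cell}, a formula $\epsilon$ of polynomial size states that some pattern starts here. At such a position, the bits of $b_i$ lie at polynomial offsets. The bits of $c_i$ lie at polynomial offsets from the first cell with counter $2^m-1$, which is located by one $\U$. Let $\phi$ be the formula of Lemma \ref{le:rel} stating that the dialogue is infinite and satisfies $\psi$.

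\textit{Proof of (b).} A $\beta$-source almost surely contains infinitely many patterns. The end of the $i$-th one is a stopping time. At that time $b_1,c_1,\dots,b_i$ are known, because patterns do not overlap and are longer than $p$. The dialogue is therefore a $\beta$-dialogue, and Lemma \ref{le:dia}(b) applies.

\textit{Proof of (a).} Write $Y_b=WV_b$, where the common prefix $W$ ends just before the first copy of $b$. Then $|W|=2m+9$, and the first $2p$ bits of $V_b$ determine $b$. An \textit{attempt} begins after each occurrence of $W$. It \textit{succeeds with outcome $b$} when the bits since its beginning spell $V_b$, and it \textit{fails} when they cease to be a prefix of any such word. Successful attempts correspond exactly to occurrences of patterns.

No occurrence of $W$ ends during an attempt, since its initial $1111$ would lie strictly inside a prefix of a pattern. So attempts are disjoint. After the $i$-th success, the next $W$ lies entirely beyond the pattern. As $|W|>p$, the string $c_i$ is known when the next attempt begins.

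At the beginning of an attempt, let $b$ be the move that the strategy of Lemma \ref{le:dia}(a) prescribes for the dialogue so far. Produce a $1$ with probability $\theta_1$ whenever the attempt has matched a prefix of $V_b$ of length at least $2p$ and the next bit of $V_b$ is $1$. Use $\theta_0$ at all other times, inside or outside attempts.

All outcomes $b'\ne b$ then have the same probability $\gamma>0$, since they are produced using only $\theta_0$. The word $V_b$ has at least $2^m$ ones after its first $2p$ bits, so outcome $b$ has probability at least $\gamma(\theta_1/\theta_0)^{2^m}$. Attempts are repeated with these probabilities until one succeeds. The outcome is thus wrong with probability at most
\[
2^p(\theta_0/\theta_1)^{2^m}\le2^p\exp(-2^{m-n}),
\]
where we used $\theta_0/\theta_1\le1-(\theta_1-\theta_0)$. By \eqref{eq:m}, the first $Z$ letters follow the strategy with probability at least $1-2^{-n}$.

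\textit{Proof of (c).} With independent, identically distributed bits, all outcomes of an attempt are equally likely. So $b_1$ is uniform, and Lemma \ref{le:dia}(c) applies.
\end{proof}

\subsection{Classification of Stable IMCs}

\begin{theorem}\label{th:hard}
Let $\I$ be a stable IMC with injective labeling. Let $C$ be a BSCC that is reachable from $q_0$ and contains an uncertain state, and put $\kappa=\Pup(q_0\models\Diamond C)>0$. For every $\LL\in$ 2EXPTIME, one can compute from $x$ and $n$, in time polynomial in $|x|+n$, an LTL formula $\phi$ such that
\begin{align*}
x\in\LL&\implies\Pup(q_0\models\phi)\ge\kappa(1-2^{-n}),\\
x\notin\LL&\implies\Pup(q_0\models\phi)\le2^{-n}.
\end{align*}
In both cases, $\mathcal P_\M(q_0\models\phi)\le2^{-n}$ for every induced Markov Chain $\M$. If $\I$ is strongly connected, then $\kappa=1$.
\end{theorem}
\begin{proof}
Let $q\in C$ have distinct rows $\mu_0,\mu_1$. Choose states $q^0,q^1$ with $\mu_0(q^0)>\mu_1(q^0)$ and $\mu_0(q^1)<\mu_1(q^1)$. These four numbers are positive by stability, so
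\[
\theta_i=\frac{\mu_i(q^1)}{\mu_i(q^0)+\mu_i(q^1)}
\]
satisfy $0<\theta_0<\theta_1<1$. Increasing $n$ if necessary, assume $\theta_1-\theta_0\ge2^{-n}$. Put $\beta=\min\{\check T(q,q^0),\check T(q,q^1),1/4\}$.

Let a path emit the bit $i$ whenever it moves from $q$ to $q^i$. Apply Lemma \ref{le:rel} to the formula of Theorem \ref{th:source}, with $\epsilon=q\wedge\X(q^0\vee q^1)$ and $\pr{one}'=\X q^1$. Call the result $\phi$. Paths that never enter $C$ violate $\phi$.

Condition on a path up to its first visit to $C$. Under every adversary, infinitely many bits are almost surely emitted. Every row $\mu$ of $q$ satisfies $\mu(q^1)/(\mu(q^0)+\mu(q^1))\in[\beta,1-\beta]$, so these bits form a $\beta$-source. In an induced chain they are also independent and identically distributed. Parts (b) and (c) of Theorem \ref{th:source} give the two upper estimates.

For the lower estimate, the adversary first maximizes the probability of reaching $C$. It can then give the next emitted bit probability $\theta_i$ of being $1$, by using $\mu_i$ at $q$ until that bit appears. In this way it realizes the sequence of Theorem \ref{th:source}(a).
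\end{proof}

\begin{theorem}\label{th:tri}
Let $\I$ be a stable IMC with injective labeling, and consider the BSCCs reachable from $q_0$. Then $\textsc{Bound}(\I,q_0)$ is
\begin{itemize}
\item[(i)] in P if each of them is a simple cycle;
\item[(ii)] PSPACE-complete if one of them is not a simple cycle, but none contains an uncertain state;
\item[(iii)] 2EXPTIME-complete if one of them contains an uncertain state.
\end{itemize}
Hardness holds for thresholds that depend only on $\I$ and $q_0$.
\end{theorem}
\begin{proof}
Case (iii) follows from Fact \ref{fa:upper} and Theorem \ref{th:hard}, with any thresholds $0<\lambda_0<\lambda_1<\kappa$ and a large constant $n$.

For membership in (i) and (ii), put $g=\lambda_1-\lambda_0$. Choose $t=O(1+\log(1/g))$ such that, under every adversary, a BSCC is entered within $t$ steps with probability at least $1-g/5$. As $\I$ is fixed, there are polynomially many paths of length $t$. Give value $0$ to those that end outside the BSCCs. After any other path the adversary has no choice left. The conditional probability of $\phi$ is then its probability in the Markov Chain formed by the path followed by the BSCC. In case (i), this amounts to evaluating $\phi$ on an ultimately periodic word, which takes polynomial time. In case (ii), Fact \ref{fa:upper} gives it to within $g/5$ in polynomial space. Backward induction over the paths, maximizing over extreme rows, yields $\Pup(q_0\models\phi)$ to within $2g/5<g/2$.

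For hardness in (ii), take a deterministic polynomial-space machine and an input. Lemma \ref{le:cell}, with configurations as the strings $y_i$, gives a formula $\chi$ stating that an accepting computation starts here. If the input is rejected, $\chi$ is unsatisfiable. Otherwise, $\Diamond\chi$ holds almost surely in every $\beta$-source. Some state of a reachable BSCC $C$ has two successors, and we read bits from it as in Theorem \ref{th:hard}. The upper bound of the resulting formula is $0$ if the input is rejected, and $\Pup(q_0\models\Diamond C)>0$ otherwise.
\end{proof}

The next consequence needs no complexity assumption. Its second part contrasts with the polynomial-time algorithm for Markov Chains in \cite{uba}.

\begin{corollary}
In case (iii), there is $c>0$ such that no deterministic algorithm solves $\textsc{Bound}(\I,q_0)$, for the fixed thresholds above, in time $O(2^{2^{|\phi|^c}})$. Nor is there a polynomial-time algorithm when the property is given by an unambiguous B\"uchi automaton.
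\end{corollary}
\begin{proof}
The reduction is polynomial, so the first claim follows from the time hierarchy theorem. LTL translates to unambiguous B\"uchi automata in exponential time (see \cite{uba}). An algorithm of the second kind would therefore give 2EXPTIME $=$ EXPTIME.
\end{proof}

\subsection{Bounds for Narrow Intervals}

We now show that sufficiently narrow intervals leave the adversary almost no influence. No assumption on the labeling is needed here.

\begin{definition}
A random sequence of states is \textit{$\delta$-close} to a Markov Chain with matrix $T$ and initial distribution $\iota$ if its initial distribution lies between $e^{-\delta}\iota$ and $e^\delta\iota$ and if, after each history of positive probability ending in $q$, the distribution of the next state lies between $e^{-\delta}T(q,\cdot)$ and $e^\delta T(q,\cdot)$.
\end{definition}

The following estimate is standard; compare \cite{solan,chat}.

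\begin{lemma}\label{le:until}
Let a process be $\delta$-close to a chain with at most $N$ states. Let $\chi$ be $\X A$ or $A\U B$ for sets of states $A,B$. After any history ending in $q$, the conditional probability that $\chi$ holds at the current position is within a factor $e^{2N\delta}$ of the probability of $\chi$ from $q$ in the chain. The same holds for $\neg\chi$.
\end{lemma}
\begin{proof}
The claim is immediate for $\X A$. For $A\U B$, let $B'$ be the set of states from which no path of the graph satisfies $\chi$. Every $\delta$-close process reaches $B\cup B'$ almost surely, and $\chi$ holds if and only if $B$ is reached first. So $\chi$ and $\neg\chi$ are both reachability events once $B\cup B'$ is made absorbing.

The extreme probabilities of such events are attained by fixing one row per state \cite{chk}. For a fixed matrix, the forest formula \cite[Ch.~6]{fw} expresses an absorption probability as a ratio of two sums, each term of which is a product of at most $N$ transition probabilities. Each sum changes by a factor of at most $e^{N\delta}$.
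\end{proof}

\begin{theorem}\label{th:narrow}
Let $\I$ be a stable IMC with $N$ states and relative width $\delta$, and let $\M$ be any induced chain. Let $\phi$ have $k$ temporal subformulas, and put
\[
\Delta=\delta\,(5N)^k\,2^{k(k-1)/2}.
\]
Then, for every state $q$,
\begin{align*}
\Pup(q\models\phi)&\le e^{\Delta}\,\mathcal P_\M(q\models\phi),\\
\Plo(q\models\phi)&\ge e^{-\Delta}\,\mathcal P_\M(q\models\phi).
\end{align*}
In particular, both bounds are within $\Delta$ of $\mathcal P_\M(q\models\phi)$.
\end{theorem}
\begin{proof}
Under any adversary, the sequence of states is $\delta$-close to $\M$ started at $q$. We show how to remove one temporal subformula at the price of replacing $(N,\delta)$ by $(2N,5N\delta)$.

Consider any process that is $\delta$-close to a chain with at most $N$ states. Let $\chi$ be an innermost temporal subformula, so that $\chi$ is $\X A$ or $A\U B$ for sets of states $A,B$. Extend the state $q_t$ by the truth value $z_t$ of $\chi$ at time $t$. There is a function $F$ with $z_t=F(q_t,q_{t+1},z_{t+1})$. Hence $z_0,\dots,z_{t-1}$ are determined by $z_t$ and $\pi=q_0\cdots q_t$.

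Let $h(\pi,z)$ be the conditional probability that $z_t=z$ given $\pi$. An extended history consistent with $F$ has probability $\Pr(\pi)h(\pi,z_t)$. Given such a history, the next extended state is $(q',z')$ with probability
\begin{equation}\label{eq:split}
\Pr(q'\mid\pi)\,\frac{h(\pi q',z')}{h(\pi,z_t)}
\end{equation}
if $z_t=F(q_t,q',z')$, and with probability $0$ otherwise.

For the chain itself, $h(\pi,z)$ depends only on $z$ and the last state of $\pi$. Its extension is thus a Markov Chain on the at most $2N$ pairs where $h$ is positive. By Lemma \ref{le:until}, expression \eqref{eq:split} for the process is within a factor $e^{\delta+4N\delta}\le e^{5N\delta}$ of the same expression for the chain. The extended initial distributions are within a factor $e^{\delta+2N\delta}$ of each other. So the extended process is $5N\delta$-close to the extended chain, and $\chi$ has become a set of states.

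After $k$ such steps, the closeness parameter is
\[
\delta\prod_{i=0}^{k-1}(5\cdot2^iN)=\Delta,
\]
and $\phi$ is a condition on the initial extended state. This proves the two inequalities. The additive estimate follows from $1-e^{-\Delta}\le\Delta$.
\end{proof}

\section{CASE STUDY}

Consider an agent with two distinctly labeled locations $q_0$ and $q_1$, which chooses its next location by tossing a nearly fair coin. It is modeled by the stable IMC $\I_\varepsilon$ whose four transitions all carry the interval $[\frac12-\varepsilon,\frac12+\varepsilon]$, where $0\le\varepsilon\le1/4$. Given $\phi$, we ask whether its upper bound from $q_0$ is at least $2/3$ or at most $1/3$. We allow $\varepsilon$ to depend on $t=|\phi|$. For a suitable constant $c>0$, the complexity is as follows.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Half-width $\varepsilon$ & Complexity\\
\hline
$0$ & PSPACE-complete\\
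$2^{-t^2-2}$ & PSPACE-complete\\
$2^{-\lfloor t^c\rfloor-2}$ & 2EXPTIME-complete\\
any rational constant in $(0,1/4]$ & 2EXPTIME-complete\\
\hline
\end{tabular}
\end{center}

The first and last rows follow from Theorem \ref{th:tri} and its proof, since $\I_\varepsilon$ is strongly connected.

For the second row, the relative width is at most $8\varepsilon$. Theorem \ref{th:narrow} gives $\Delta\le2\cdot10^t\,2^{-t(t+1)/2}$, which is below $1/12$ for $t\ge7$. Apart from finitely many formulas, it therefore suffices to compute the probability for the fair coin to within $1/12$. The PSPACE-hardness argument of Theorem \ref{th:tri} applies for every $\varepsilon$.

For the third row, apply Theorem \ref{th:hard} to a 2EXPTIME-complete language, with $\beta=1/4$ and $n=|x|+3$. The formula does not depend on $\varepsilon$, and the proof requires only $\theta_1-\theta_0=2\varepsilon\ge2^{-n}$. The formula has size $t\le n^d$ for some integer $d$. With $c=1/(2d)$, we get $2\varepsilon\ge2^{-\sqrt n-1}\ge2^{-n}$, as needed. Membership follows from Fact \ref{fa:upper}.

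The same example limits any improvement of Theorem \ref{th:narrow}. Fix $x\in\LL$ and take $\varepsilon=2^{-n-1}$. We obtain formulas of size $n^{O(1)}$ whose lower bound is at most $2^{-n}$ and whose upper bound is at least $1-2^{-n}$. Hence the factor $\Delta/\delta$ must grow at least like $2^{|\phi|^{\Omega(1)}}$, already for two states.

\section{CONCLUSIONS}

For stable IMCs with distinctly labeled states, we classified the complexity of approximating LTL satisfiability bounds. Any uncertainty at a reachable recurrent state makes the problem as hard as LTL verification of general MDPs, so on/off transitions are not needed for the doubly exponential cost. For a fixed number of states, that cost disappears at singly exponentially small relative widths, where any induced Markov Chain approximates both bounds. We have not classified IMCs with on/off transitions or repeated labels. We also leave open whether the factor in Theorem \ref{th:narrow} can be made polynomial in $N$, with an exponent independent of the formula, while remaining singly exponential in $k$.

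\end{document}
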